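\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Eup}{\overline{\mathcal{E}}}
\newcommand{\Elo}{\underline{\mathcal{E}}}
\newcommand{\Av}{\operatorname{Av}}

\title{The Exact Expected-Risk Rate of Vanilla Adam\\ under Heavy-Tailed Data and Index Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence theorems for Adam with index sampling drive the gradient of the empirical risk to zero by sending $\beta_2$ to one or by increasing the batch size. We determine what this costs on the expected risk when the $N$ data points have gradients with only a $\p$-th moment, $\p\in(1,2)$, and how much a constant $\beta_2$ can gain. Let $e^{-\gamma}$ be the factor by which Adam's second-moment estimate decays in one epoch. We prove that the worst-case long-run mean squared gradient of the expected risk has order $N^{-(\p-1)}$ for $\gamma<2$, the same as for exact empirical risk minimization. It has order $N^{-(\p-1)\gamma/2}$ for $2<\gamma<4/\p$. For $\gamma\ge4/\p$ it has order $N^{-2(\p-1)/\p}$, which no algorithm can improve. We also find the logarithmic factor at $\gamma=2$ and the exact dependence on the confidence level. The lower bounds use a one-dimensional logistic loss and hold for every stabilization constant $\epsilon$. The upper bounds cover nonconvex losses in fixed dimension under envelope and VC conditions. They hold along the trajectory for a tuned $\epsilon$, and at the limit of a convergent run for every smaller $\epsilon$. The gain depends on sampling with replacement: under random reshuffling, no fixed $\gamma$ improves on $N^{-(\p-1)}$.
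\end{abstract}

\section{Introduction}
Adaptive Moment Estimation (Adam) \citep{kb} divides a moving average of stochastic gradients by the square root of a moving average of their squares. With a constant second-moment parameter $\beta_2$ this ratio is biased, and Adam can miss the minimizer of a convex problem \citep{reddi}. The usual remedies are to let $\beta_2$ tend to one or to let the batch size grow.

\citet{oi} study these remedies under heavy-tailed noise, which has a bounded $\p$-th moment but possibly infinite variance. They separate two problems. When each step uses a fresh sample, they bound the gradient of the expected risk $f$. When each step draws indices from a fixed dataset of size $N$, they show that the gradient of the empirical risk $f_N$ tends to zero on average. In the second problem the tails appear only through constants, such as the largest gradient in the dataset, that grow with $N$.

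In practice the two problems are combined: the algorithm samples indices, but it is judged by $f$. We ask how small the criterion of \citet{oi}, the weighted average of $\E\|\nabla f(x_k)\|^2$, becomes when Adam is run indefinitely on $N$ heavy-tailed data points. For batch size $b$, define the \emph{forgetting rate} $\gamma$ by $\beta_2^{N/b}=e^{-\gamma}$. Up to constant factors, the worst-case answer is
\begin{equation}\label{eq:rate}
r_N(\gamma):=
\begin{cases}
N^{-(\p-1)} & \text{if } 0<\gamma<2,\\
N^{-(\p-1)}(\log N)^{-\p} & \text{if } \gamma=2,\\
N^{-(\p-1)\gamma/2} & \text{if } 2<\gamma<4/\p,\\
N^{-2(\p-1)/\p} & \text{if } \gamma\ge 4/\p.
\end{cases}
\end{equation}
Every schedule that makes $\nabla f_N$ vanish has the first of these rates, so no sharper analysis of those schedules can go beyond it. The last rate is optimal among all algorithms.

\subsection{Related Works and Contributions}
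\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Reference & Sampling & Method & $\E\|\nabla f\|^2$ from $N$ samples\\\hline
\citet{oi} & Fresh & Adam, $\beta_{2,k}\to1$ & $\tilde O(N^{-(\p-1)/(\p+1)})$\\\hline
\citet{jin} & Fresh & Adam, $\beta_2=1-1/N$ & $\tilde\Theta(N^{-(\p-1)/\p})$ if $\p\ge4/3$\\\hline
Theorem \ref{thm:other}-(i) & Any & Any with $\nabla f_N\to0$ & $\Theta(N^{-(\p-1)})$\\\hline
Corollaries \ref{cor:upper} and \ref{cor:exact} & Index & Adam, $\beta_2=e^{-\gamma b/N}$ & $\Theta(r_N(\gamma))$\\\hline
Theorem \ref{thm:other}-(ii) & Reshuffling & Adam, $\beta_2=e^{-\gamma b/N}$ & $\Omega(N^{-(\p-1)})$\\\hline
Theorem \ref{thm:other}-(iii) & Any & Any & $\Omega(N^{-2(\p-1)/\p})$\\\hline
\end{tabular}
\caption{Rates for the expected risk. Tildes hide logarithms. The first two rows use only $N$ steps and assume neither an envelope nor a VC bound, so they concern a different problem class. In the other rows the number of steps is unlimited.}\label{tab}
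\end{table}

\textbf{Adam under heavy-tailed noise.} The sharp rates that we know of concern fresh samples (Table \ref{tab}). \citet{liu} and \citet{pang} prove convergence of unclipped Adam for $\p>4/3$. \citet{jin} find the exact rate of $K$ steps with $\beta_2=1-1/K$, with a transition at $\p=6/5$. \citet{kim} obtain sharp rates by tuning $\epsilon$ coordinatewise. Our trajectory bound also uses a tuned $\epsilon$. \citet{chez} show that the complexity of Adam with $\beta_2=1-1/K$ depends polynomially on the inverse failure probability. For a fixed dataset, \citet{chen} bound the gradient of the expected risk for clipped and normalized SGD by stability arguments.

\textbf{The bias of Adam and robust estimation.} \citet{dj} introduced the Adam vector field, on which our proofs are based. \citet{ddjw} show that limits of Adam are zeros of this field. For bounded data and large batches, they bound the bias by a multiple of $1-\beta_2$. The view of Adam as implicit clipping appears in \citet{zhang}. In mean estimation, suitably biased estimators have much better tails than the sample mean \citep{catoni,dllo}, and self-normalization is one way to construct them \citep{mn}. We know of no earlier work that determines the statistical error of Adam as a function of $\gamma$ or identifies either threshold in \eqref{eq:rate}.

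\textbf{Contributions.}
\begin{enumerate}
\item An exact law for index sampling. At failure probability $\delta$ and for $\gamma\ne2$, the worst-case long-run gradient norm has order $\min\{1,N^{-(\p-1)/\p}\delta^{-1/(\p\max\{1,\gamma/2\})}\}$ (Theorems \ref{thm:upper} and \ref{thm:lower}). Thus Adam multiplies the tail index of the error by $\max\{1,\gamma/2\}$. The same theorems give \eqref{eq:rate}. The exponent varies continuously with $\gamma$ even for one fixed Pareto population (Corollary \ref{cor:pareto}).
\item Polynomial separations. For $\gamma>2$, Adam with index sampling has a better worst-case exponent than every method that drives $\nabla f_N$ to zero. It also has a better exponent than the same Adam with random reshuffling (Theorem \ref{thm:other}).
\end{enumerate}

\section{Preliminary and Heavy-Tailed Data}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. Let $F(\cdot;\xi)\in C^1(\R^d)$ be a loss that is integrable in $\xi\sim\mathcal D$, and let $g=\nabla_xF$. For an i.i.d.\ dataset $\xi_1,\dots,\xi_N$ put
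\[
f(x)=\E_{\xi\sim\mathcal D}[F(x;\xi)],\qquad f_N(x)=\frac1N\sum_{j=1}^NF(x;\xi_j).
\]
The symbols $\E_\iota,\PP_\iota$ refer to the sampling of indices with the dataset fixed. The symbols $\E,\PP$ include the draw of the dataset.

\begin{algorithm}[ht]
\caption{Vanilla Adam with index sampling}\label{alg}
\begin{algorithmic}
\REQUIRE $x_1\in\R^d$, $\alpha_k>0$, $\beta_{1,k},\beta_2\in[0,1)$, $\epsilon>0$, batch size $b$, and $m_0=v_0=0$
\FOR{$k=1,2,\dots$}
\STATE Draw $\iota_{k,1},\dots,\iota_{k,b}$ independently and uniformly from $\{1,\dots,N\}$
\STATE $g_k\gets b^{-1}\sum_{l=1}^bg(x_k;\xi_{\iota_{k,l}})$
\STATE $m_k\gets\beta_{1,k}m_{k-1}+(1-\beta_{1,k})g_k$, \quad $\hat m_k\gets m_k/(1-\prod_{j\le k}\beta_{1,j})$
\STATE $v_k\gets\beta_2v_{k-1}+(1-\beta_2)g_k\odot g_k$, \quad $\hat v_k\gets v_k/(1-\beta_2^k)$
\STATE $H_k\gets\operatorname{diag}(\sqrt{\hat v_{k,i}}+\epsilon)$, \quad $x_{k+1}\gets x_k-\alpha_kH_k^{-1}\hat m_k$
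\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{condition}
Fix $\p\in(1,2)$, $\sigma>0$, $\gamma>0$, and positive integers $b,d,\mathsf v$.
\begin{enumerate}[label=(C\arabic*)]
\item\label{c1} The expected risk $f$ is bounded below.
\item\label{c2} For every $\xi$, the map $g(\cdot;\xi)$ is uniformly continuous.
\item\label{c3} There is a finite measurable $\Gamma$ with $\sup_x\|g(x;\xi)\|_\infty\le\Gamma(\xi)$ and $\E[\Gamma(\xi)^\p]\le\sigma^\p$.
\item\label{c4} For each coordinate $i$, the sets $\{(\xi,t):t<g_i(x;\xi)\}$, $x\in\R^d$, have VC dimension at most $\mathsf v$.
\item\label{c5} The parameters satisfy $\beta_2=e^{-\gamma b/N}$, $\beta_{1,k}\to\beta_1\in[0,\beta_2]$, $\alpha_k\to0$, and $\sum_k\alpha_k=\infty$.
\end{enumerate}
\end{condition}

Condition \ref{c2} allows H\"older smooth losses whose constants depend arbitrarily on $\xi$. By dominated convergence, $\nabla f=\E[g(\cdot;\xi)]$ is uniformly continuous and $\|\nabla f\|_\infty\le\sigma$. Conditions \ref{c3} and \ref{c4} go beyond a pointwise moment bound. We use them to control all $x$ at once, since the iterates depend on the whole dataset. Both heavy-tailed examples of \citet{oi}, the logistic loss with Student data and the test function with additive Pareto noise, satisfy \ref{c1}--\ref{c4}. Their subgraphs are nested, so $\mathsf v=1$.

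Unless stated otherwise, $C$, $c$ and $N_0$ are positive constants that depend only on $\p,\gamma,b,d,\mathsf v$ and may change between occurrences. We always take $N\ge N_0$. In particular,
\begin{equation}\label{eq:beta}
\gamma b/(2N)\le1-\beta_2\le\gamma b/N.
\end{equation}

Let $A_K=\sum_{k\le K}\alpha_k$ and $\Av_K[X_k]=A_K^{-1}\sum_{k\le K}\alpha_k\E_\iota[X_k]$. The upper and lower \emph{long-run errors} are the nonnegative functions of the dataset given by
\[
\Eup^2=\limsup_{K\to\infty}\Av_K[\|\nabla f(x_k)\|^2],\qquad
\Elo^2=\liminf_{K\to\infty}\Av_K[\|\nabla f(x_k)\|^2].
\]
Since $\nabla f$ is bounded, Fatou's lemma places every limit point of $A_K^{-1}\sum_{k\le K}\alpha_k\E\|\nabla f(x_k)\|^2$ between $\E[\Elo^2]$ and $\E[\Eup^2]$. Finally, for $w\ge1$ define
\[
\rho_N=N^{-\frac{\p-1}{\p}},\qquad \epsilon_N=\sigma N^{\frac1\p-\frac12},\qquad
\psi(w)=\begin{cases}w&\text{if }\gamma<2,\\ w/(1+\log w)&\text{if }\gamma=2,\\ w^{2/\gamma}&\text{if }\gamma>2.\end{cases}
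\]
The function $\psi$ is increasing, $\psi(1)=1$, and $\psi(w)/w$ is nonincreasing.

\section{Upper Bounds for Expected Risk Under Index Sampling}
Theorem \ref{thm:upper} bounds the error by one dataset-dependent quantity whose $\p$-th moment does not grow with $N$. Appendix \ref{app:upper} proves the theorem and its corollary.

\begin{theorem}\label{thm:upper}
Assume \ref{c1}--\ref{c5} and $0<\epsilon\le\epsilon_N$. There is a function $\Lambda\ge1$ of the dataset with $\E[\Lambda^\p]\le C$ such that Algorithm \ref{alg} has the following properties, where $D=C\sigma\min\{1,\rho_N\psi(\Lambda)\}$.
\begin{enumerate}[label=1-(\roman*)]
\item\label{u1} $\Eup\le\sqrt{\epsilon_N/\epsilon}\,D$.
\item\label{u2} If $f(x)=\sum_if^{(i)}(x_i)$ with each $f^{(i)}$ convex, then $\Eup\le D$.
\item\label{u3} Almost surely on the event that $x_k$ converges, $\|\nabla f(\lim_kx_k)\|\le D$.
\end{enumerate}
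\end{theorem}

\begin{corollary}\label{cor:upper}
In Theorem \ref{thm:upper}, suppose that $\epsilon=\epsilon_N$ or that $f$ is as in \ref{u2}. Then, for every $\delta\in(0,1)$,
\[
\PP\Big(\Eup>C\sigma\min\{1,\rho_N\psi(\delta^{-1/\p})\}\Big)\le\delta,
\qquad\text{and}\qquad \E[\Eup^2]\le C\sigma^2r_N(\gamma).
\]
\end{corollary}

Part \ref{u1} assumes neither convexity nor convergence of the iterates. Since $\epsilon_N\to\infty$, parts \ref{u2} and \ref{u3} cover any fixed $\epsilon$ when $N$ is large. In those two cases the choice $\beta_2=e^{-4b/N}$ gives the last rate in \eqref{eq:rate} for every $\p$, without knowledge of $\p$ or $\sigma$.

The following heuristic explains $\psi$. Suppose that one gradient in the dataset is $w$ times the typical maximum $N^{1/\p}$. Normalization makes the step caused by this outlier essentially independent of $w$. However, the outlier then dominates $v_k$ for $(2/\gamma)\log w$ epochs, and during that time it weakens the restoring effect of the other data. Index sampling leaves it unvisited for that long with probability about $w^{-2/\gamma}$. So the other data typically act with strength $1/w$, and they act with full strength for a fraction $w^{-2/\gamma}$ of the time. The rare long absences contribute more exactly when $\gamma>2$.

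\section{Lower Bounds for Expected Risk Under a Weighted Logistic Loss}\label{sec:lower}
All lower bounds use the loss
\begin{equation}\label{eq:loss}
F(x;\xi)=\log(1+e^x)+\xi\log(1+e^{-x}),\qquad x\in\R,\quad\xi\ge1.
\end{equation}
It is nonnegative, convex and Lipschitz smooth. With $\mu=\E[\xi]$,
\[
g(x;\xi)=\frac{e^x-\xi}{1+e^x},\qquad f'(x)=\frac{e^x-\mu}{1+e^x}.
\]
Let $\tau=N^{1/\p}$. For $w\ge1$, let $\mathcal D_w$ put mass $1/N$ at $\tau$, mass $w^{-\p}/N$ at $\tau w$, and the remaining mass at $1$. Then
\begin{equation}\label{eq:mu}
\E[\xi^\p]\le3,\qquad \rho_N/2\le\mu-1\le2\rho_N\le1/2.
\end{equation}
Because $|g|\le\xi$ and $g$ increases in $x$, conditions \ref{c1}--\ref{c4} hold with $\sigma=3$ and $\mathsf v=1$. Rescaling $F$ and adding unused coordinates gives any $\sigma$ and $d$. The results of the next subsection are proved in Appendix \ref{app:lower}.

\subsection{Vanilla Adam with Index Sampling}
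\begin{theorem}\label{thm:lower}
Run Algorithm \ref{alg} under \ref{c5} on the loss \eqref{eq:loss} with population $\mathcal D_w$. For every $w\ge1$, every $\epsilon>0$ and every $x_1$,
\[
\PP\Big(\Elo\ge c\min\{1,\rho_N\psi(w)\}\Big)\ge c\,w^{-\p}.
\]
\end{theorem}

\begin{corollary}\label{cor:exact}
Both bounds of Corollary \ref{cor:upper} are sharp up to constants. For each $\delta\in(0,c]$ there is a $w$ for which $\Elo\ge c\min\{1,\rho_N\psi(\delta^{-1/\p})\}$ with probability at least $\delta$. There is also a $w$ for which $\E[\Elo^2]\ge c\,r_N(\gamma)$. These populations do not depend on $\epsilon$, $x_1$, $(\alpha_k)$ or $(\beta_{1,k})$.
\end{corollary}

Hence no tuning of the other parameters within \ref{c5} improves \eqref{eq:rate}. The populations $\mathcal D_w$ depend on $N$, but the transition does not rely on this.

\begin{corollary}\label{cor:pareto}
Use the loss \eqref{eq:loss} with $\PP(\xi>t)=t^{-\nu}$ for $t\ge1$, where $\nu\in(1,2)$. Fix $\epsilon>0$ and $0<\gamma\le4/\nu$, and assume \ref{c5}. As $N\to\infty$, both $\E[\Elo^2]$ and $\E[\Eup^2]$ equal
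\[
N^{-(\nu-1)\max\{1,\gamma/2\}+o(1)}.
\]
\end{corollary}

\subsection{Exact Minimization, Random Reshuffling, and Arbitrary Algorithms}
Under \emph{random reshuffling}, $b$ divides $N$ and each epoch splits a new permutation of the data into $N/b$ batches.

\begin{theorem}\label{thm:other}
The following hold.
\begin{enumerate}[label=3-(\roman*)]
\item\label{o1} Consider any method, and any positive weights $\alpha_k$, for which $\Av_K[\|\nabla f_N(x_k)\|^2]\to0$ on almost every dataset. Under \ref{c1}--\ref{c4}, $\E[\Eup^2]\le C\sigma^2N^{-(\p-1)}$. For the loss \eqref{eq:loss} and a suitable $\mathcal D_w$, $\E[\Elo^2]\ge cN^{-(\p-1)}$.
\item\label{o2} Run Algorithm \ref{alg} with random reshuffling, under \ref{c5} and $\alpha_{k+1}/\alpha_k\to1$. For the loss \eqref{eq:loss} and a suitable $\mathcal D_w$, $\E[\Elo^2]\ge cN^{-(\p-1)}$ for every $\epsilon>0$.
\item\label{o3} For the loss \eqref{eq:loss}, every randomized estimator $\hat x$ based on $N$ samples has $\E[f'(\hat x)^2]\ge cN^{-2(\p-1)/\p}$ under $\mathcal D_1$ or under the point mass at $1$.
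\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:other}. Parts \ref{o1} and \ref{o3} adapt classical arguments for mean estimation \citep{catoni,dllo} and serve as benchmarks. The hypothesis of \ref{o1} is what Theorems 2 and 3 of \citet{oi} yield for their convergent schedules, and the loss \eqref{eq:loss} meets their assumptions on every dataset. Thus the worst-case sample size needed for a long-run mean squared gradient of $\eta^2$ has order $\eta^{-2/(\p-1)}$ with those schedules. With $\gamma\ge4/\p$, in the setting of Corollary \ref{cor:upper}, it has order $\eta^{-\p/(\p-1)}$.

\section{Conclusion}
We determined the worst-case long-run error of vanilla Adam on the expected risk for every fixed forgetting rate. Adam improves polynomially on exact empirical risk minimization if and only if $\beta_2^{N/b}<e^{-2}$. It reaches the minimax rate if and only if $\beta_2^{N/b}\le e^{-4/\p}$. The results have three limitations. They take $K\to\infty$ before $N\to\infty$, so they give no bound on the number of epochs and do not address early stopping. The constants depend on the dimension and the batch size. Finally, for general objectives on which Adam does not converge, we have not determined whether the factor $\sqrt{\epsilon_N/\epsilon}$ in \ref{u1} is necessary.

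\begin{thebibliography}{99}\small
\bibitem[Catoni(2012)]{catoni} O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 48, 2012.
\bibitem[Chen et al.(2026)]{chen} H. Chen, K. Wei, X. Yuan, and L. Luo. Stability and generalization of stochastic nonconvex optimization under heavy-tailed noise: from gradient norm to Goldstein stationarity. arXiv:2601.19730, 2026.
\bibitem[Chezhegov et al.(2025)]{chez} S. Chezhegov, Y. Klyukin, A. Semenov, A. Beznosikov, A. Gasnikov, S. Horv\'ath, M. Tak\'a\v c, and E. Gorbunov. Clipping improves Adam-Norm and AdaGrad-Norm when the noise is heavy-tailed. \emph{ICML}, 2025.
\bibitem[D\'efossez et al.(2022)]{def} A. D\'efossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. \emph{TMLR}, 2022.
\bibitem[Dereich and Jentzen(2024)]{dj} S. Dereich and A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078, 2024.
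\bibitem[Dereich et al.(2025)]{ddjw} S. Dereich, T. Do, A. Jentzen, and P. von Wurstemberger. Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675, 2025.
\bibitem[Devroye et al.(2016)]{dllo} L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 44, 2016.
\bibitem[Jin et al.(2026)]{jin} R. Jin, H. Zhou, X. Bai, and Z. Wang. The heavy tail behavior of Adam: sharp rates and a phase transition at $p=6/5$. arXiv:2612.33258, 2026.
\bibitem[Kim and Fan(2026)]{kim} J. Kim and C. Fan. Coordinatewise epsilon for Adam under heavy-tailed noise. arXiv:2611.09596, 2026.
\bibitem[Kingma and Ba(2015)]{kb} D. P. Kingma and J. Ba. Adam: a method for stochastic optimization. \emph{ICLR}, 2015.
\bibitem[Liu(2026)]{liu} Z. Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326, 2026.
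\bibitem[Minsker and Ndaoud(2021)]{mn} S. Minsker and M. Ndaoud. Robust and efficient mean estimation: an approach based on the properties of self-normalized sums. \emph{Electron. J. Stat.}, 15, 2021.
\bibitem[Oowada and Iiduka(2026)]{oi} K. Oowada and H. Iiduka. On the convergence of vanilla Adam under heavy-tailed noise and index sampling. arXiv:2611.03201, 2026.
\bibitem[Pang(2026)]{pang} Y. Pang. The convergence behavior of Adam under heavy-tailed noise. arXiv:2607.27383, 2026.
\bibitem[Reddi et al.(2018)]{reddi} S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.
\bibitem[van der Vaart and Wellner(1996)]{vw} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Zhang et al.(2020)]{zhang} J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, and S. Sra. Why are adaptive methods good for attention models? \emph{NeurIPS}, 2020.
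\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Fix a dataset and a point $x$. Let $G_0,G_1,\dots$ be the $i$-th coordinates of independent mini-batch gradients at $x$. Set
\[
\lambda_t=(1-\beta_1)\beta_1^t,\qquad \omega_t=(1-\beta_2)\beta_2^t,\qquad V=\sum_{t\ge0}\omega_tG_t^2,\qquad S=\sqrt V+\epsilon,\qquad a=\E_\iota[1/S],
\]
with $0^0=1$. The Adam vector field \citep{dj} of the dataset has coordinates
\[
\Phi_i(x)=\sum_{t\ge0}\lambda_t\,\E_\iota[G_t/S].
\]
The first lemma is an averaging argument. Its second part is a version of the limit theorem in \citet{ddjw}. We prove both parts under our conditions.

\begin{lemma}\label{lem:avg}
Assume \ref{c2}, \ref{c3} and \ref{c5}, and fix the dataset and any $\epsilon>0$.
\begin{enumerate}[label=(\alph*)]
\item If $U\in C^1(\R^d)$ is bounded below and $\nabla U$ is bounded and uniformly continuous, then
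\[\limsup_{K\to\infty}\Av_K[\langle\nabla U(x_k),\Phi(x_k)\rangle]\le0.\]
\item Almost surely on the event that $x_k$ converges, $\Phi(\lim_kx_k)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar\Gamma=\max_j\Gamma(\xi_j)$ and $u_k=H_k^{-1}\hat m_k$. The vectors $\hat m_k$ and $\hat v_k$ are convex combinations of past gradients and of their squares. The weights at lag $t$ converge to $\lambda_t$ and $\omega_t$. All these weight sequences sum to one, so the convergence also holds in $\ell^1$. Moreover, $\|u_k\|_\infty\le\bar\Gamma/\epsilon$, so $x_{k+1}-x_k\to0$ uniformly over index sequences. The map $(m,v)\mapsto m/(\sqrt v+\epsilon)$ is uniformly continuous on $[-\bar\Gamma,\bar\Gamma]\times[0,\bar\Gamma^2]$. Hence $\Phi$ is bounded and uniformly continuous.

We claim that, for every bounded and uniformly continuous $\varphi:\R^d\to\R^d$,
\begin{equation}\label{eq:avg}
\E_\iota\Big|A_K^{-1}\sum_{k\le K}\alpha_k\langle\varphi(x_k),u_k-\Phi(x_k)\rangle\Big|\to0.
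\end{equation}
Fix $n$. For $k\ge n$ let $z_k=x_{k-n+1}$, which is determined by the first $k-n$ batches. Form a direction $u_k^{(n)}$ by evaluating batches $k,\dots,k-n+1$ at $z_k$ and using the weights $\lambda_t,\omega_t$ for $t<n$. Its conditional mean given the first $k-n$ batches is $\Phi^{(n)}(z_k)$, where $\Phi^{(n)}$ is $\Phi$ with both series restricted to $t<n$. The variables
\[
X_k=\langle\varphi(z_k),u_k^{(n)}-\Phi^{(n)}(z_k)\rangle
\]
are bounded, and $\E_\iota[X_kX_l]=0$ for $|k-l|\ge n$. Thus $\E_\iota(\sum_{k=n}^K\alpha_kX_k)^2=O(n\sum_{k\le K}\alpha_k^2)=o(A_K^2)$. By the preceding paragraph and \ref{c2}, there are deterministic $\zeta_n\to0$ such that
\[
|X_k-\langle\varphi(x_k),u_k-\Phi(x_k)\rangle|\le\zeta_n
\]
for all index sequences and all $k$ beyond a threshold depending on $n$. Letting $K\to\infty$ and then $n\to\infty$ proves \eqref{eq:avg}.

For (a), we have $U(x_{k+1})-U(x_k)=-\alpha_k\langle\nabla U(x_k),u_k\rangle+o(\alpha_k)$ uniformly. Sum over $k$, use the lower bound on $U$, and apply \eqref{eq:avg} with $\varphi=\nabla U$.

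For (b), apply \eqref{eq:avg} to the coordinate vectors. Along a subsequence, $A_K^{-1}\sum_{k\le K}\alpha_k(u_k-\Phi(x_k))\to0$ almost surely. If $x_k\to x_\infty$, then $A_K^{-1}\sum_{k\le K}\alpha_ku_k=(x_1-x_{K+1})/A_K\to0$, whereas $A_K^{-1}\sum_{k\le K}\alpha_k\Phi(x_k)\to\Phi(x_\infty)$.
\end{proof}

Dividing $F$ and $\epsilon$ by $\sigma$ leaves the iterates unchanged, so we take $\sigma=1$ for the rest of this appendix. Write $\tau=N^{1/\p}$ and $\rho=\rho_N=\tau/N$, so that $\epsilon_N=\tau/\sqrt N$. Put $R_j=\Gamma(\xi_j)/\tau$. Call $j$ an \emph{outlier} if $R_j>1$, and let $J$ be the number of outliers. Define
\begin{gather*}
W=\prod_j\max\{R_j,1\},\qquad Y=\sum_j\min\{R_j,1\}^2,\qquad T(x)=\frac1N\sum_jg(x;\xi_j)\one_{\{R_j\le1\}},\\
Z=\rho^{-1}\sup_x\|T(x)-\nabla f(x)\|_\infty,\qquad Q=1+Y+Z.
\end{gather*}
Note that $J\le Y$.

\begin{lemma}\label{lem:mom}
For every $q\ge1$, $\E[Q^qW^\p]$ is bounded by a constant depending only on $q,d,\mathsf v$.
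\end{lemma}

\begin{proof}
We use the following maximal inequality \citep[Theorems 2.6.7 and 2.14.1]{vw}. Let $\mathcal H$ be a countable class of measurable functions whose subgraphs have VC dimension at most $\mathsf v$, and let $\bar h$ be a bounded measurable function with $|h|\le\bar h$ for all $h\in\mathcal H$. For i.i.d.\ $\xi_j$ and $q\ge1$,
\begin{equation}\label{eq:max}
\E\sup_{h\in\mathcal H}\Big|\sum_j\big(h(\xi_j)-\E h\big)\Big|^q\le C(q,\mathsf v)\,\E\Big(\sum_j\bar h(\xi_j)^2\Big)^{q/2}.
\end{equation}

Let $R=\Gamma(\xi)/\tau$, so that $\E[R^\p]\le1/N$. Then $\kappa:=\E[\max\{R,1\}^\p]\in[1,1+1/N]$. Let $\tilde\E$ denote expectation when the data are i.i.d.\ with density $\max\{R,1\}^\p/\kappa$ relative to $\mathcal D$. We have
\[
\E[Q^qW^\p]=\kappa^N\tilde\E[Q^q]\le e\,\tilde\E[Q^q].
\]
Next, $\tilde\E[\min\{R,1\}^2]\le\E[R^\p]\le1/N$. Since $e^u\le1+(e-1)u$ on $[0,1]$, it follows that $\tilde\E[e^Y]\le e^{e-1}$. So all moments of $Y$ under $\tilde\E$ are bounded.

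Let $h_{i,x}=g_i(x;\cdot)\one_{\{R\le1\}}$. Then $\tilde\E h_{i,x}=\kappa^{-1}\E h_{i,x}$, and therefore
\[
|\tilde\E h_{i,x}-\partial_if(x)|\le(1-\kappa^{-1})+\tau\E[R\one_{\{R>1\}}]\le2\rho.
\]
This gives $Z\le2+\tau^{-1}\max_i\sup_x|\sum_j(h_{i,x}(\xi_j)-\tilde\E h_{i,x})|$. By continuity, the supremum may be restricted to rational $x$. The indicator does not increase the VC dimension, because a point $(\xi,t)$ with $R>1$ lies in all of the subgraphs or in none. Apply \eqref{eq:max} under $\tilde\E$ with $\bar h=\min\{\Gamma,\tau\}$, for which $\sum_j\bar h(\xi_j)^2=\tau^2Y$. This bounds $\tilde\E[Z^q]$.
\end{proof}

The next proof compares the denominator with one that is independent of the sample in the numerator. This is a standard device in analyses of Adam \citep{def}.

\begin{lemma}\label{lem:field}
For every $x$ and $i$ there is $\bar a\in[a,1/\epsilon]$ such that
\[
|\Phi_i(x)-\bar a\,\partial_if(x)|\le\bar aE_1+E_2,\qquad\text{where}\quad E_1=C\rho Q,\quad E_2=CQ/\sqrt N.
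\]
\end{lemma}

\begin{proof}
Let $S_t=\sqrt{V-\omega_tG_t^2}+\epsilon$ and $a_t=\E_\iota[1/S_t]$. We have
\[
V-\omega_tG_t^2\ge\beta_2\Big(\sum_{s<t}\omega_sG_s^2+\sum_{s\ge t}\omega_sG_{s+1}^2\Big),
\]
and the expression in parentheses has the law of $V$. Hence $\sqrt{\beta_2}\,a_t\le a\le a_t\le1/\epsilon$.

Let $O_t$ be the event that batch $t$ contains an outlier, so that $\PP_\iota(O_t)\le bJ/N$. Let $G_t^\circ$ be $G_t$ with the outlier terms replaced by zero. Then $|G_t^\circ|\le\tau$, $\E_\iota[G_t^\circ]=T_i(x)$, and $(G_t^\circ,O_t)$ is independent of $S_t$. Outside $O_t$ we have $G_t=G_t^\circ$, and in all cases $|G_t|/S\le\omega_t^{-1/2}$. Thus
\[
\Big|\frac{G_t}S-\frac{G_t^\circ}{S_t}\Big|\le\tau\Big(\frac1{S_t}-\frac1S\Big)+\one_{O_t}\Big(\omega_t^{-1/2}+\frac\tau{S_t}\Big).
\]
Take expectations, multiply by $\lambda_t$, and sum over $t$. With $\bar a=\sum_t\lambda_ta_t$, we obtain
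\[
|\Phi_i(x)-\bar aT_i(x)|\le\bar a\tau\Big(1-\sqrt{\beta_2}+\frac{bJ}N\Big)+\frac{bJ}N\sum_t\frac{\lambda_t}{\sqrt{\omega_t}}.
\]
Since $\beta_1/\sqrt{\beta_2}\le\sqrt{\beta_1}$, the last sum is at most $(1+\sqrt{\beta_1})/\sqrt{1-\beta_2}$. The claim follows from \eqref{eq:beta}, $J\le Y$, and $|T_i-\partial_if|\le\rho Z$.
\end{proof}

The function $\psi$ enters both the upper and the lower bound through the integral
\[
I(w)=\int_1^\infty\min\{1,s/w\}^{2/\gamma}\,\frac{ds}{s^2},\qquad w\ge1.
\]
With $\theta=2/\gamma$, it equals $(1+\log w)/w$ if $\theta=1$, and $(\theta w^{-1}-w^{-\theta})/(\theta-1)$ otherwise. Consequently,
\begin{equation}\label{eq:I}
1/\psi(w)\le I(w)\le C/\psi(w).
\end{equation}

\begin{lemma}\label{lem:mob}
Suppose that $\epsilon\le\epsilon_N$ and $Q^2\psi(W)\le\sqrt N$. Then, for every $x$ and $i$,
\[a\ge\underline a:=\big(C\epsilon_NQ\psi(W)\big)^{-1}.\]
\end{lemma}

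\begin{proof}
The hypothesis gives $J\le N^{1/4}\le N/2$ and $\log W\le C\log N$. Hence $W^{J/(N-J)}\le C$.

Fix $s\in[1,W]$. Put $t_j=\lceil\frac{2N}{\gamma b}\log(R_j/s)\rceil$ if $R_j>s$, and $t_j=0$ otherwise. Since $\prod_{j:R_j>s}(R_j/s)\le W/s$,
\[
\beta_2^{t_j}R_j^2\le s^2\min\{R_j,1\}^2,\qquad \sum_jt_j\le J+\frac{2N}{\gamma b}\log\frac Ws.
\]
Let $\mathcal A_s$ be the event that no index $j$ occurs in a batch $t<t_j$. It forbids $J_t\le J$ indices in batch $t$, where $\sum_tJ_t=\sum_jt_j$. From $1-u\ge e^{-u/(1-u)}$ we get
\[
\PP_\iota(\mathcal A_s)=\prod_t\Big(1-\frac{J_t}N\Big)^b\ge\exp\Big(-\frac{b\sum_jt_j}{N-J}\Big)\ge e^{-b}\Big(\frac sW\Big)^{\frac2\gamma\cdot\frac N{N-J}}\ge c\Big(\frac sW\Big)^{2/\gamma}.
\]
Given $\mathcal A_s$, each index in batch $t$ is uniform on $\{j:t_j\le t\}$, a set with at least $N/2$ elements. Jensen's inequality within each batch and the identity $\sum_{t\ge t_j}\omega_t=\beta_2^{t_j}$ give
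\[
\E_\iota[V\mid\mathcal A_s]\le\frac{2\tau^2}N\sum_j\beta_2^{t_j}R_j^2\le2s^2\epsilon_N^2Y.
\]
Let $h=\epsilon_N(1+2\sqrt Y)\le2\epsilon_NQ$. By Markov's inequality, $\PP_\iota(S\le sh\mid\mathcal A_s)\ge1/2$. Therefore $\PP_\iota(S\le sh)\ge c\min\{1,s/W\}^{2/\gamma}$ for $s\in[1,W]$, and by monotonicity for all $s\ge1$. Finally,
\[
a=\frac1h\int_0^\infty\PP_\iota(S\le sh)\,\frac{ds}{s^2}\ge\frac{c\,I(W)}h,
\]
and \eqref{eq:I} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $\Lambda=Q^{4+\gamma}W$. Lemma \ref{lem:mom} gives $\E[\Lambda^\p]\le C$. We also have $Q^2\psi(W)\le2\psi(\Lambda)$. This is immediate for $\gamma\ne2$. For $\gamma=2$ it follows from $\psi(Q^4W)\ge Q^4\psi(W)/(1+4\log Q)$ and $1+4\log Q\le2Q^2$.

Since $\|\nabla f\|\le\sqrt d$, it suffices to prove the three claims with $D$ replaced by $C\rho Q^2\psi(W)$. They are trivial if $Q^2\psi(W)>\sqrt N$, because $\rho\ge N^{-1/2}$. Otherwise, Lemmas \ref{lem:field} and \ref{lem:mob} give, for every $x$ and $i$,
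\begin{equation}\label{eq:rep}
\Phi_i(x)=\bar a\,(\partial_if(x)+\eta),\qquad \underline a\le\bar a\le\frac1\epsilon,\qquad |\eta|\le E_1+\frac{E_2}{\bar a}\le D_0:=C\rho Q^2\psi(W).
\end{equation}
Here $\bar a$ and $\eta$ depend on $x$ and $i$. By \eqref{eq:rep}, every zero of $\Phi$ satisfies $\|\nabla f\|_\infty\le D_0$. Lemma \ref{lem:avg}(b) then proves \ref{u3}.

For \ref{u1}, the inequality $2u(u+\eta)\ge u^2-\eta^2$ yields
\[
2\,\partial_if\,\Phi_i\ge\underline a\,(\partial_if)^2-2E_1^2/\epsilon-2E_2^2/\underline a.
\]
Sum over $i$ and apply Lemma \ref{lem:avg}(a) with $U=f$. We obtain
\[
\Eup^2\le2d\Big(\frac{E_1^2}{\epsilon\underline a}+\frac{E_2^2}{\underline a^2}\Big)\le C\,\frac{\epsilon_N}\epsilon\,\rho^2Q^4\psi(W)^2.
\]

For \ref{u2}, let $\varphi_i=\operatorname{sign}(\partial_if)(|\partial_if|-D_0)_+$. This is a bounded, uniformly continuous, nondecreasing function of $x_i$. It has a zero, since $f^{(i)}$ is bounded below and hence $\inf|\partial_if|=0$. Thus $U(x)=\sum_i\int_0^{x_i}\varphi_i$ is bounded below. By \eqref{eq:rep}, $\varphi_i\Phi_i\ge\underline a\varphi_i^2$, so Lemma \ref{lem:avg}(a) gives $\Av_K[\|\varphi(x_k)\|^2]\to0$. As $|\partial_if|\le|\varphi_i|+D_0$, we conclude that $\Eup\le\sqrt d\,D_0$.
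\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:upper}]
By Markov's inequality, $\Lambda\le C\delta^{-1/\p}$ with probability at least $1-\delta$. The first bound follows because $\psi(Cw)\le C\psi(w)$ for $C\ge1$. For the second, define
\begin{equation}\label{eq:sup}
r_N^*=\sup_{w\ge1}w^{-\p}\min\{1,\rho\psi(w)\}^2.
\end{equation}
Then $\E[D^2]\le Cr_N^*\E[\Lambda^\p]\le Cr_N^*$. Let $w_*$ solve $\rho\psi(w_*)=1$. The function in \eqref{eq:sup} decreases for $w\ge w_*$. On $[1,w_*]$ its logarithm is convex in $\log w$. Hence $r_N^*=\max\{\rho^2,w_*^{-\p}\}$. We have $w_*=\rho^{-1}$ for $\gamma<2$, $w_*=\Theta(\rho^{-1}\log N)$ for $\gamma=2$, and $w_*=\rho^{-\gamma/2}$ for $\gamma>2$. Since $\rho^\p=N^{-(\p-1)}$, this shows that $r_N^*=\Theta(r_N(\gamma))$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Throughout this appendix the loss is \eqref{eq:loss}, condition \ref{c5} holds, $\epsilon>0$ is arbitrary, and $\ell=\lceil\gamma\rceil$.

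\begin{lemma}\label{lem:drift}
For each $B\ge2$ there are $c_1\in(0,1]$ and $N_0$, depending only on $B,b,\gamma$, with the following property. Let $N\ge N_0$, $\tau\ge\sqrt N$, $w\ge1$, and $M=\tau w$. Suppose that one data point is at least $M$, that $\ell$ others are at least $\tau$, and that $\sum_j\xi_j^2\le BM^2$. Then
\[
\Elo\ge\frac{1+z-\mu}{2+z},\qquad\text{where}\quad z=\min\Big\{B,\ \frac{c_1\tau\psi(w)}N\Big\}.
\]
\end{lemma}

\begin{proof}
Constants in this proof depend only on $B,b,\gamma$. We first show that $\Phi$ is uniformly negative where $y:=e^x\le1+z$. Multiplying the gradients at $x$ and $\epsilon$ by $1+y$ does not change $\Phi(x)$. We may therefore take $G_t=y-\bar\xi_t$, where $\bar\xi_t$ is the mean of batch $t$, and $S=\sqrt V+\epsilon'$ with $\epsilon'=(1+y)\epsilon$.

All data are at least $1$, so $G_t\le z$. Choose $N_0$ so that $1+B\le\tau/(2b)$. A batch that contains a value at least $u$, where $u\ge\tau$, then has $G_t\le-u/(2b)$.

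Let $O_t$ be the event that batch $t$ contains the designated point of size at least $M$. Then $\PP_\iota(O_t)\ge1/N$ and $G_t\le z-\frac M{2b}\one_{O_t}$. Also $G_t^2\le BM^2$, and $\E_\iota[G_t^2]\le(1+B)^2+BM^2/N\le CM^2/N$. By independence of the batches and \eqref{eq:beta},
\[
\E_\iota[V\mid O_t]\le(1-\beta_2)BM^2+\E_\iota[G_0^2]\le C_1^2M^2/N
\]
for a constant $C_1$. Put $\bar S=C_1M/\sqrt N+\epsilon'$. Jensen's inequality gives $\E_\iota[1/S\mid O_t]\ge1/\bar S$. It follows that
\begin{equation}\label{eq:push}
\bar S\,\Phi(x)\le z\bar S\,\E_\iota[1/S]-\frac M{2bN}\le z\Big(1+\frac{C_1M}{\sqrt N}\,\E_\iota[V^{-1/2}]\Big)-\frac M{2bN}.
\end{equation}

Let $T_1$ be the first $t$ at which $O_t$ occurs. Let $T_2$ be the first $t$ whose batch contains one of the other $\ell$ designated points. Then $V\ge\frac{1-\beta_2}{4b^2}\max\{M^2\beta_2^{T_1},\tau^2\beta_2^{T_2}\}$, so
\[
V^{-1/2}\le\frac{C\sqrt N}\tau X,\qquad X:=\min\{w^{-1}\beta_2^{-T_1/2},\ \beta_2^{-T_2/2}\}.
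\]
A batch avoids $n$ given indices with probability at most $e^{-bn/N}$. Hence, for $u_1,u_2\ge0$,
\[
\PP_\iota(T_1>u_1)\le e^{-bu_1/N},\qquad \PP_\iota(T_1>u_1,\ T_2>u_2)\le e^{-b(u_1+\ell u_2)/N}.
\]
Substituting $\beta_2=e^{-\gamma b/N}$, we find that for $s\ge1$,
\[
\PP_\iota(X>1/s)\le\min\{1,s/w\}^{2/\gamma},\qquad \PP_\iota(X>s)\le(ws)^{-2/\gamma}s^{-2\ell/\gamma}\le w^{-2/\gamma}s^{-2}.
\]
Integrating these bounds and using \eqref{eq:I} gives $\E_\iota[X]\le I(w)+w^{-2/\gamma}\le C/\psi(w)$. Since $\psi(w)\le w$, inequality \eqref{eq:push} becomes
\[
\bar S\,\Phi(x)\le\frac{Czw}{\psi(w)}-\frac M{2bN}\le\Big(Cc_1-\frac1{2b}\Big)\frac MN\le-\frac M{4bN}
\]
when $c_1$ is small. Because $\bar S\le C_1M/\sqrt N+(2+B)\epsilon$, there is $\zeta>0$ such that $\Phi(x)\le-\zeta$ for all $x\le x^*:=\log(1+z)$.

Let $\chi(x)=\min\{1,(x^*-x)_+\}$ and $U(x)=\int_x^\infty\chi\ge0$. Then $U'\Phi\ge\zeta\chi$ everywhere, so Lemma \ref{lem:avg}(a) gives $\Av_K[\chi(x_k)]\to0$. For every $r>0$, the weighted fraction of time spent below $x^*-r$ therefore tends to zero. As $f'$ is continuous and increasing, $\Elo\ge f'(x^*)$, which is the claim.
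\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $\tau=N^{1/\p}$, $B=\ell+2$, and $z=\min\{B,c_1\rho_N\psi(w)\}$. It suffices to show that $\PP(\Elo\ge cz)\ge cw^{-\p}$. We use $(1-2/N)^N\ge1/16$ for $N\ge4$.

Suppose first that $z\ge4\rho_N$, which forces $w>1$. Consider the event that one data point equals $\tau w$, exactly $\ell$ equal $\tau$, and the rest equal $1$. Its probability is at least
\[
N\binom{N-1}\ell\frac{w^{-\p}}N\,N^{-\ell}\Big(1-\frac2N\Big)^N\ge cw^{-\p}.
\]
On this event $\sum_j\xi_j^2\le(\tau w)^2+\ell\tau^2+N\le B(\tau w)^2$. Lemma \ref{lem:drift} and \eqref{eq:mu} give $\Elo\ge(z-2\rho_N)/(2+B)\ge cz$.

Suppose next that $z<4\rho_N$. With probability at least $1/16$, all data equal $1$. In that case $\Phi=f_N'/(|f_N'|+\epsilon)$ with $f_N'(x)=\tanh(x/2)$. Lemma \ref{lem:avg}(a) with $U=f_N$ gives $\Av_K[\tanh^2(x_k/2)]\to0$. Hence $\Elo=|f'(0)|=(\mu-1)/2\ge\rho_N/4\ge z/16$.
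\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
Let $c_0\le1$ be the constant of Theorem \ref{thm:lower}. For $\delta\le c_0$, take $w=(c_0/\delta)^{1/\p}$ and use $\psi(w)\ge c_0^{1/\p}\psi(\delta^{-1/\p})$. For the mean square, take the maximizer in \eqref{eq:sup}. This gives $\E[\Elo^2]\ge c_0^3r_N^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pareto}]
Conditions \ref{c1}--\ref{c4} hold for every $\p\in(1,\nu)$, and $f$ is convex with $d=1$. Since $\gamma<4/\p$, Corollary \ref{cor:upper} gives the upper bound on letting $\p\uparrow\nu$.

For the lower bound, constants may depend on $\nu$. Let $\tau=N^{1/\nu}$ and $B=\max\{\mu,\ 4+4\ell+8/(2-\nu)\}$. Choose $w$ so that $c_1\tau\psi(w)/N=B$. Then $w>2$ for large $N$, and $w^{-\nu}=N^{-(\nu-1)\max\{1,\gamma/2\}+o(1)}$.

The intervals $(\tau w,2\tau w]$ and $(\tau,2\tau]$ have probabilities $(1-2^{-\nu})w^{-\nu}/N$ and $(1-2^{-\nu})/N$. So, with probability at least $cw^{-\nu}$, one point lies in the first interval, $\ell$ lie in the second, and the rest are at most $\tau$. We have $\E[\xi^2\mid\xi\le\tau]\le4\tau^2/((2-\nu)N)$. By Markov's inequality, with conditional probability at least $1/2$ the squares of the remaining points sum to at most $8\tau^2/(2-\nu)$. Lemma \ref{lem:drift} then applies with $z=B\ge\mu$ and gives $\Elo\ge1/(2+B)$. Thus $\E[\Elo^2]\ge cw^{-\nu}$.
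\end{proof}

\section{Proof of Theorem \ref{thm:other}}\label{app:other}
For the first two lower bounds, fix a constant $B\ge2$ and use $\mathcal D_w$ with $w=B/\rho_N$, so that $M:=\tau w=BN$. Let $\mathcal B$ be the event that one data point equals $M$ and all others equal $1$. Then
\[
\PP(\mathcal B)\ge w^{-\p}/16=B^{-\p}N^{-(\p-1)}/16.
\]
By \eqref{eq:mu}, $f'(x)\ge1/6$ whenever $e^x\ge2$.

\begin{proof}[Proof of \ref{o1}]
With the normalization and notation of Appendix \ref{app:upper}, $\sup_x\|\nabla f_N-\nabla f\|_\infty\le\rho(Z+JW)\le\rho QW$. Hence $\Eup^2\le d\min\{1,\rho QW\}^2\le d(\rho QW)^\p$. Lemma \ref{lem:mom} gives the upper bound.

On $\mathcal B$, the sample mean $\bar\xi$ is at least $2$. The function $f_N'$ is strictly increasing and vanishes at $\log\bar\xi$. By hypothesis, the weighted fraction of time spent outside any neighborhood of this point tends to zero. Thus $\Elo=f'(\log\bar\xi)\ge1/6$ on $\mathcal B$.
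\end{proof}

\begin{proof}[Proof of \ref{o2}]
We show that, for a large constant $B=B(b,\gamma)$, every sequence of permutations satisfies $\liminf_ke^{x_k}\ge2$ on $\mathcal B$. Let $n=N/b$, so that $\beta_2^n=e^{-\gamma}$, and divide time into blocks of two epochs. The steps have length at most $\alpha_kM/\epsilon\to0$.

Consider a sufficiently late block that starts with $e^x\le2$. Then $e^x\le3$ throughout the block and the preceding epoch. During this period a batch containing the outlier has gradient at most $(3-M/b)/4\le-M/(8b)$. At all times, such a batch has gradient in $[-M,1]$, and every other batch has gradient in $[-1,1]$. The outlier appears once per epoch, so each step $k$ of the block satisfies
\[
(1-\beta_2)e^{-2\gamma}\frac{M^2}{64b^2}\le v_k\le1+(1-\beta_2)M^2\Big(1+\frac1{1-e^{-\gamma}}\Big).
\]
For late blocks $v_k\le\hat v_k\le2v_k$. Hence $H_k\in[H/C_2,C_2H]$, where $H=M/\sqrt N+\epsilon$ and $C_2$ depends only on $b$ and $\gamma$.

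Let $k_0$ be the step in the first epoch of the block that uses the outlier. Let $\pi_k$ be the weight of $g_{k_0}$ in $\hat m_k$, with $\pi_k=0$ for $k<k_0$. Then $\hat m_k\le1-\pi_kM/(8b)$. The weights at lag $t$ converge to $\lambda_t$, and $\sum_{t<n}\lambda_t=1-\beta_1^n\ge1-e^{-\gamma}$. So the $\pi_k$ sum to at least $(1-e^{-\gamma})/2$ over a late block. The learning rates of such a block lie in an interval $[\alpha,2\alpha]$. The block therefore increases $x$ by at least
\[
\frac{\alpha n}H\Big(\frac{(1-e^{-\gamma})B}{16C_2}-4C_2\Big)\ge\frac{\alpha n}H,
\]
provided that $B$ is large enough.

Since $\sum_k\alpha_k=\infty$, infinitely many blocks start above $\log2$. Every late block that starts at or below $\log2$ moves upward, and the motion within a block tends to zero. Thus $\liminf_kx_k\ge\log2$. By Fatou's lemma, $\Elo\ge1/6$ on $\mathcal B$.
\end{proof}

\begin{proof}[Proof of \ref{o3}]
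Let $f_{(0)}$ and $f_{(1)}$ be the expected risks under the point mass at $1$ and under $\mathcal D_1$. If $e^x\le3$, then $|f_{(0)}'(x)-f_{(1)}'(x)|\ge(\mu-1)/4\ge\rho_N/8$. If $e^x>3$, then $f_{(0)}'(x)\ge1/2$. In both cases
\[
f_{(0)}'(x)^2+f_{(1)}'(x)^2\ge\rho_N^2/128.
\]
The dataset consisting only of ones has probability $1$ under the first population and at least $1/16$ under the second. Given this dataset, $\hat x$ has the same law under both. The two mean squared gradients therefore sum to at least $\rho_N^2/2048$.
\end{proof}

\end{document}
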